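# Counting the Critical Points of Least Squares with Smoothed ℓ₀ Penalty by the Tutte Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized elastic net with smoothed ℓ₀ penalty has $5^N$ complex critical points, counted with multiplicity. This paper determines how many remain when the ridge term is removed. The answer is governed by a specialization $P_A(t)$ of the Tutte polynomial of the measurement matrix $A$. For all real data there are at most $P_A(3)$ complex critical points. Equality holds if and only if $A$ satisfies an explicit non-resonance condition, which holds for almost every $A$. For observations outside finitely many hyperplanes and sufficiently small smoothing parameter, the number of real critical points of Morse index $j$ is the coefficient of $t^j$ in the same polynomial. Analogous results hold for smoothed ℓ_q penalties with rational $0<q<1$. For the smoothed logarithmic penalty, the largest possible number of real critical points is exactly $P_A(1)$.

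**Keywords:** Sparse Vector, Smoothed ℓ₀ Penalty, Algebraic Degree, Morse Index, Tutte Polynomial

## 1. Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^N$ from measurements $y\approx Ax$, where $A\in\mathbb R^{m\times N}$. A basic model is

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda_1\|x\|_0. \tag{1}$$

Its strict local minimizers are the least squares fits on linearly independent sets of columns [1]. Li and Ye [2] smoothed the penalty and added a ridge term:

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda_1\sum_{i=1}^N\frac{x_i^2}{x_i^2+\delta}+\lambda_2\|x\|_2^2. \tag{2}$$

To prove convergence of their reweighted algorithm, they turn the optimality condition into $N$ quintic equations. When $\lambda_2>0$, the highest-order parts have no common nonzero root. A theorem of Garcia and Li [3] then gives $5^N$ complex solutions, whatever $A$ is.

This argument fails when $\lambda_2=0$ and $m<N$, since the highest-order parts vanish on $\ker A$. Yet this case is the direct smoothing of (1), and the update (10) of [2], as printed without $\lambda_2$, is the iteration for it. How many of the $5^N$ solutions survive, and what do they say about the real objective?

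For $S\subseteq\{1,\dots,N\}$, let $\operatorname{rk}S$ be the rank of the columns indexed by $S$, and put $n(S)=|S|-\operatorname{rk}S$. Define

$$P_A(t)=\sum_S(1+t)^{N-|S|}(-t)^{n(S)}=(1+t)^{N-\operatorname{rank}A}\;T_A\!\left(2+t,\frac1{1+t}\right), \tag{3}$$

where $T_A$ is the Tutte polynomial of the columns [4]. Only the first expression is used below. In this paper we prove the following about (2) with $\lambda_2=0$.

- There are at most $P_A(3)$ complex critical points, with equality exactly when $A$ is non-resonant in the sense of Section 2 (Theorem 1).
- For rational data, under mild conditions on $A$ and for most $y$, every critical point has degree exactly $P_A(3)$ over $\mathbb Q$ (Theorem 2).
- For generic $y$ and small $\delta$, the polynomial $P_A(t)$ enumerates the real critical points by Morse index (Theorem 3).

For non-resonant $A$, generic $y$ and small $\delta$, it follows that

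$$\#\{\text{complex critical points}\}=\sum_{x\text{ real critical}}3^{\operatorname{index}(x)}.$$

Theorems 1 and 3 also cover the logarithmic penalty and the smoothed ℓ_q penalty of [5], with $q$ rational in Theorem 1.

The closest earlier results concern other objectives. Varchenko [6] and Orlik and Terao [7] counted the critical points of weighted sums of logarithms of affine functions by invariants of hyperplane arrangements; see also [8]. Briand, Kayser and Weigert [9] showed that the generic distance degree of a reciprocal linear space is a matroid invariant, while the standard Euclidean one is not. Algebraic degrees of optimization problems with general data are studied in [10] [11]. Our use of deletion and contraction follows the theory of arrangements, and our equality criterion is modelled on Bernstein's [12]. We know of no earlier exact count for (2) without the ridge term.

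Section 2 fixes the notation. Sections 3 and 4 count the complex and the real critical points. Section 5 gives examples, and Section 6 concludes.

## 2. Problem Reformulation

Let $\lambda,\delta>0$, $\nu>1/2$ and $\kappa=2\nu-1$. We consider

$$C(x)=\tfrac12\|Ax-y\|_2^2+\sum_{i=1}^N\int_0^{x_i}\psi(u)\,du,\qquad \psi(u)=\frac{\lambda u}{(u^2+\delta)^\nu}. \tag{4}$$

Problem (2) with $\lambda_2=0$ is the case $\nu=2$, $\lambda=2\lambda_1\delta$. The logarithmic penalty is $\nu=1$, and the smoothed ℓ_q penalty is $\nu=1-q/2$. A ridge term is included by appending the rows $\sqrt{2\lambda_2}\,I$ to $A$ and zeros to $y$.

Write $a_i$ for the columns of $A$ and $A_S$ for the submatrix with columns in $S$. Let $V_S$ be the range of $A_S$ and $\Pi_S$ the orthogonal projector onto it. With

$$r=y-Ax,\qquad p=A^{\mathrm T}r,$$

the optimality condition is $p_i=\psi(x_i)$ for all $i$.

When $\nu=\alpha/\beta$ in lowest terms, put $\gamma=2\alpha-\beta=\beta\kappa>0$ and consider the system

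$$(x_i^2+\delta)^\alpha p_i^\beta-c_ix_i^\beta=0,\qquad i=1,\dots,N. \tag{5}$$

The *complex critical points* of $C$ are its solutions for $c_i=\lambda^\beta$, counted with multiplicity. For integer $\nu$ these are exactly the complex zeros of $\nabla C$. For other rational $\nu$, all branches of the power are included. In the proofs we allow any $y\in\mathbb C^m$ and $c\in\mathbb C^N$, and write $\#(y,c)$ for the number of solutions. The matrix $A$ is always real.

**Definition.** A vector $c\in\mathbb C^N$ is *resonant* for $A$ if there are $0\ne v\in\mathbb C^N$ and $z\in\mathbb C^m$ such that

$$Av=0,\qquad (a_i^{\mathrm T}z)^\beta v_i^\gamma=c_i\quad\text{whenever }v_i\neq0. \tag{6}$$

The matrix $A$ is *resonant* if $(1,\dots,1)$ is resonant for it. By scaling $z$, this is equivalent to resonance of $(\lambda^\beta,\dots,\lambda^\beta)$.

For the smoothed ℓ₀ penalty, resonance of $A$ thus means that some nonzero complex null vector $v$ has $v_i^{-3}=a_i^{\mathrm T}z$ on its support.

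For a nonzero column $a_e$, let $A\setminus e$ be $A$ without that column, and let $A/e=(I-\Pi_{\{e\}})(A\setminus e)$.

**Lemma 1.** *If all columns vanish, then $P_A=1$. If $a_e\ne0$, then*

$$P_A(t)=(1+t)P_{A\setminus e}(t)+P_{A/e}(t).$$

*Proof.* In the first case $n(S)=|S|$, so the sum in (3) is $((1+t)-t)^N$. In the second, split the sum according to whether $e\in S$. If $e\in S$, the value of $n(S)$ for $A$ equals that of $n(S\setminus\{e\})$ for $A/e$. □

The next lemma is a form of the known boundedness of weighted least squares solutions [13].

**Lemma 2.** *For real $y$, the function $C$ has a real critical point. All its real critical points lie in a bounded set depending only on $A$ and $y$.*

*Proof.* Let $K$ be the set of real $x$ such that $x_ip_i>0$ whenever $x_i\ne0$. It contains every real critical point. On $K$ we have $(Ax)^{\mathrm T}(y-Ax)\ge0$, so $\|Ax\|\le\|y\|$.

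Suppose a sequence in $K$ has $\|x\|\to\infty$ and $x/\|x\|\to v$. Then $Av=0$, so $v^{\mathrm T}p=0$. But eventually $v_ip_i>0$ whenever $v_i\ne0$, a contradiction. Hence $K$ is bounded.

The minimizers of $C+\varepsilon\|x\|^2$ also lie in $K$. Any limit point of them as $\varepsilon\downarrow0$ is critical for $C$. □

## 3. The Number of Complex Critical Points

In this section $\nu$ is rational. We start from two standard facts about multiplicities.

**Lemma 3** ([14], Chapter 5). *Let $f:\mathbb C^N\to\mathbb C^N$ be a polynomial map.*

(a) *If $f$ has no zero on the boundary of a ball, then it has finitely many zeros inside. Their total multiplicity is unchanged by small changes of the coefficients.*

(b) *If one component of $f$ is a product $gh$, then the multiplicity of an isolated zero is the sum of its multiplicities for the two systems with $g$ and with $h$ in place of $gh$.*

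**Lemma 4.** *The solutions of (5) have the following properties.*

(a) *If $(y,c)$ ranges over a bounded set, then $r$ is uniformly bounded.*

(b) *If all $c_i\ne0$, then $\#(y,c)<\infty$.*

(c) *If $c$ is not resonant, then $x$ is uniformly bounded for all parameters near $(y,c)$.*

*Proof.* (a) Let $S=\{i:|x_i|^2>2\delta\}$. For $i\in S$, equation (5) gives $|p_i|^\beta\le2^\alpha|c_i||x_i|^{-\gamma}$. So $A_S^{\mathrm T}r$ is bounded, and hence so is $\Pi_Sr$. The remaining part

$$(I-\Pi_S)r=(I-\Pi_S)(y-A_{S^c}x_{S^c})$$

is bounded by the choice of $S$. There are only finitely many sets $S$.

(b) A nonconstant polynomial function on an irreducible affine variety omits only finitely many values. By (a), each $p_i$ is therefore constant on every irreducible component of the solution set. For fixed $p_i$, equation (5) is a nonzero polynomial in $x_i$, since $c_i\neq0$ and $2\alpha>\beta$. So every component is a point.

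(c) Otherwise there are parameters tending to $(y,c)$ and solutions with $\tau=\|x\|\to\infty$ and $x/\tau\to v$. By (a), $Av=0$. For $i\in S=\operatorname{supp}v$, equation (5) gives

$$(\tau^\kappa p_i)^\beta\longrightarrow c_iv_i^{-\gamma}.$$

The vectors $\tau^\kappa p_S$ are thus bounded, and they lie in the complex range of $A_S^{\mathrm T}$. A limit point has the form $A_S^{\mathrm T}z$, and $(v,z)$ satisfies (6). □

**Lemma 5.** *The resonant vectors lie in a proper algebraic subset $Z(A)\subset\mathbb C^N$. If $a_e\ne0$, then $Z(A)$ does not contain the hyperplane $\{c_e=0\}$.*

*Proof.* Fix a nonempty set $S$ that is the support of a null vector. Consider the pairs $(v,u)$ with $v\in\ker A_S$ having no zero entry and $u\in\operatorname{range}A_S^{\mathrm T}$. They form an irreducible variety of dimension $|S|$. The map

$$(v,u)\longmapsto(u_i^\beta v_i^\gamma)_{i\in S}$$

is constant along the curves $\tau\mapsto(\tau^\beta v,\tau^{-\gamma}u)$. Its image therefore has dimension less than $|S|$.

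Let $Z_S$ be the Zariski closure of the set of $c$ with $c_S$ in this image, and let $Z(A)=\bigcup_SZ_S$. Each $Z_S$ is irreducible and proper, so it contains $\{c_e=0\}$ only if it equals that hyperplane. If $a_e\neq0$, then $c_e$ does not vanish identically on $Z_S$, whether or not $e\in S$. Finally, a hyperplane contained in the finite union $Z(A)$ is contained in one of the $Z_S$. □

**Lemma 6.** *If $c$ is not resonant, then $\#(y,c)=\beta^NP_A(\kappa)$ for every $y\in\mathbb C^m$.*

*Proof.* By Lemmas 3(a) and 4(c), the count is finite and constant near every $(y,c)$ with $c$ non-resonant. The set $\mathbb C^m\times(\mathbb C^N\setminus Z(A))$ is connected and dense. Hence the count has one value $D(A)$ at all such parameters.

If all columns vanish, the equations are $c_ix_i^\beta=0$, and $D(A)=\beta^N$. Otherwise choose $a_e\ne0$. By Lemma 5 there is $c\notin Z(A)$ with $c_e=0$ whose other entries form a vector outside $Z(A\setminus e)\cup Z(A/e)$. The $e$-th equation becomes

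$$(x_e-\mathrm i\sqrt\delta)^\alpha\,(x_e+\mathrm i\sqrt\delta)^\alpha\,p_e^\beta=0.$$

Substituting $x_e=\pm\mathrm i\sqrt\delta$ in the other equations gives system (5) for $A\setminus e$, with data $y\mp\mathrm i\sqrt\delta\,a_e$.

The linear equation $p_e=0$ determines $x_e$, and gives

$$r=(I-\Pi_{\{e\}})\Big(y-\sum_{i\ne e}a_ix_i\Big).$$

Substituting this gives system (5) for $A/e$, with data $(I-\Pi_{\{e\}})y$. By Lemma 3(b),

$$D(A)=2\alpha\,D(A\setminus e)+\beta\,D(A/e).$$

Since $2\alpha=\beta(1+\kappa)$, Lemma 1 and induction on $N$ finish the proof. □

**Theorem 1.** *Let $\nu=\alpha/\beta>1/2$ be in lowest terms. For all real $A,y$ and all $\lambda,\delta>0$, the function $C$ has at most*

$$\beta^NP_A(2\nu-1)$$

*complex critical points, counted with multiplicity. Equality holds if and only if $A$ is not resonant.*

*For every $A$, the matrix $A\operatorname{diag}(d)$ is non-resonant for almost every $d\in(0,\infty)^N$. If $\nu=1$, no matrix is resonant.*

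*Proof.* Put $D=\beta^NP_A(\kappa)$. For any complex parameters with all $c_i\ne0$, Lemma 4(b) gives a ball containing all solutions. Moving $c$ slightly off $Z(A)$ and using Lemmas 3(a) and 6, we obtain

$$\#(y,c)\le D\qquad\text{whenever all }c_i\ne0. \tag{7}$$

Now let $y$ be real and $c_i=\lambda^\beta$. If $A$ is not resonant, Lemma 6 gives equality.

Suppose instead that $(v,z)$ satisfies (6), and let $S=\operatorname{supp}v$. We construct nearby parameters having a solution far from the origin. By Lemma 2, the problem with matrix $(I-\Pi_S)A_{S^c}$ and data $(I-\Pi_S)y$ has a real critical point $\hat x_{S^c}$. Choose $\hat x_S$ with $A_S\hat x_S=\Pi_S(y-A_{S^c}\hat x_{S^c})$. Then $\hat r=y-A\hat x$ satisfies

$$a_i^{\mathrm T}\hat r=0\quad(i\in S),\qquad a_j^{\mathrm T}\hat r=\psi(\hat x_j)\quad(j\notin S).$$

For large $\tau>0$ put $r=\hat r+\tau^{-\kappa}z$. For $i\in S$ put

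$$x_i=\hat x_i+\tau v_i,\qquad c_i'=(x_i^2+\delta)^\alpha(a_i^{\mathrm T}r)^\beta x_i^{-\beta}.$$

By (6), $c_i'\to c_i$ as $\tau\to\infty$.

For $j\notin S$ put $c_j'=c_j$. The polynomial $(u^2+\delta)^\alpha(a_j^{\mathrm T}r)^\beta-c_ju^\beta$ converges to a nonzero polynomial vanishing at $\hat x_j$. By Hurwitz's theorem it has a root $x_j\to\hat x_j$.

Finally put $y'=Ax+r$. Since $Av=0$, we have $y'\to y$. Thus $x$ solves (5) for parameters $(y',c')\to(y,c)$, while $\|x\|\to\infty$. By Lemma 3(a), this system also has $\#(y,c)$ solutions in a fixed ball. So (7) gives $\#(y,c)+1\le D$.

It remains to prove the last two assertions. If $\nu=1$, then (6) with all $c_i=1$ gives $0=z^{\mathrm T}Av=|\operatorname{supp}v|$, which is impossible. If $\nu\ne1$, then $\gamma\ne\beta$, and $A\operatorname{diag}(d)$ is resonant exactly when $(d_i^{\gamma-\beta})_i$ is resonant for $A$. By Lemma 5 this occurs only for a null set of $d$. □

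By Fubini's theorem, almost every matrix is non-resonant. A matrix with independent columns is non-resonant and has $P_A(t)=(2+t)^N$. This recovers the count $5^N$ for (2) with $\lambda_2>0$.

For the smoothed ℓ₀ penalty, three equal columns make $A$ resonant. Indeed, if they are nonzero, take $v=(1,\omega,\omega^2)$ on them, with $\omega$ a primitive cube root of unity.

The next theorem shows that the count usually cannot be reduced by factoring the equations.

**Theorem 2.** *Let $\nu=2$, and let $A,\lambda,\delta$ be rational. Suppose that $A$ is non-resonant, has no zero column, and has $a_i\ne\pm a_j$ for $i\ne j$. Then, for all $y\in\mathbb Q^m$ outside a thin set in the sense of Serre, the $P_A(3)$ complex critical points are distinct and conjugate over $\mathbb Q$. In particular, the coordinates of each local minimizer generate a field of degree $P_A(3)$.*

*Proof.* Let $X\subset\mathbb C^N\times\mathbb C^m$ be defined by

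$$(x_i^2+\delta)^2a_i^{\mathrm T}r=\lambda x_i,\qquad i=1,\dots,N,$$

where $r$ is now an independent variable. Every component has dimension at least $m$, and projection to $r$ has finite fibres. So every component has dimension $m$ and dominates the $r$-space.

The rational map $\psi$ has degree four. Its finite branch values are $0$, with a 3-cycle as local monodromy, and $\pm\rho$, where $\rho=\psi(\sqrt{\delta/3})$, each with a transposition. Its monodromy group is transitive, so it is $S_4$.

Outside the hyperplanes $a_i^{\mathrm T}r\in\{0,\pm\rho\}$, the variety $X$ is a reduced unramified cover of degree $4^N$. Its monodromy group $\Gamma\subseteq S_4^N$ projects onto each factor, because $a_i\ne0$.

The hyperplane $a_i^{\mathrm T}r=\rho$ differs from all the other branch hyperplanes. A small loop around it acts as a transposition in factor $i$ and trivially elsewhere. The conjugates of this element in $\Gamma$ generate that factor. Hence $\Gamma=S_4^N$, and $X$ is absolutely irreducible and generically reduced.

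The fibres of $(x,r)\mapsto Ax+r$ are the solution sets of (5). By Lemma 6, this map has degree $P_A(3)$. Hilbert's irreducibility theorem ([15], Chapter 3) says that, outside a thin set, the rational fibres of such a map consist of one Galois orbit of that size. □

## 4. The Number of Real Critical Points

In this section $y$ is real and $\nu>1/2$ is any real number. Call $y$ *generic* if

$$a_i^{\mathrm T}(y-\Pi_Sy)\ne0\qquad\text{whenever }a_i\notin V_S. \tag{8}$$

This excludes finitely many hyperplanes. Call $y$ *regular* if (8) holds for all $S$ with $y\notin V_S$. The weaker condition allows noiseless sparse data.

For $F\subseteq\{1,\dots,N\}$, put

$$E_F=\{i:a_i^{\mathrm T}(y-\Pi_Fy)\ne0\}.$$

Let $b_F$ be the number of bounded connected components of

$$L_F=\{\xi\in\mathbb R^F:\ A_F\xi=\Pi_Fy,\ \xi_i\ne0\text{ for all }i\in F\},$$

with $b_\emptyset=1$. Write $g(u)=\operatorname{sgn}(u)|u|^{-\kappa}$. The first part of the next lemma is the argument of [6], applied to a different concave function.

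**Lemma 7.** *Exactly $b_F$ points $\xi\in L_F$ satisfy $(g(\xi_i))_{i\in F}\in\operatorname{range}A_F^{\mathrm T}$. Moreover,*

$$b_F=(-1)^{\operatorname{rk}F}\sum_{S\subseteq F,\ \Pi_Fy\in V_S}(-1)^{|S|}. \tag{9}$$

*Proof.* These points are the critical points on $L_F$ of $\sum_i\Phi(\xi_i)$, where $\Phi$ is even and $\Phi'=g$. This function is strictly concave on each component.

On a bounded component it has an interior maximum. Indeed, at the boundary it tends to $-\infty$ if $\kappa\ge1$, and has infinite inward slope if $\kappa<1$. An unbounded component has a recession direction $v\ne0$ with all $v_i\xi_i\ge0$. Then $\sum_iv_ig(\xi_i)>0$, so there is no critical point.

Zaslavsky's theorem [16] states that an essential arrangement $(H_i)$ in a $d$-dimensional affine space has $(-1)^d\sum_J(-1)^{|J|}$ bounded regions, where $J$ runs over the index sets with nonempty intersection. Here $d=n(F)$ and $H_i=\{\xi_i=0\}$. The intersection indexed by $J$ is nonempty exactly when $\Pi_Fy\in V_{F\setminus J}$, which gives (9). A coordinate that is a nonzero constant contributes no hyperplane. If a coordinate vanishes identically, both sides of (9) are zero. □

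Since

$$\psi'(u)=\lambda(\delta-\kappa u^2)(u^2+\delta)^{-\nu-1},$$

the function $\psi$ is injective on the *inner* set $|u|\le\sqrt{\delta/\kappa}$ and on its complement, the *outer* set. Denote the two inverses by $h_0$ and $h_1$, and put $\Lambda=\lambda\delta^{-\kappa/2}$.

**Lemma 8.** *Let $\lambda\to0$ and $\Lambda\to\infty$. Then $\delta\to0$, and the following hold.*

(a) *$h_0\to0$ in $C^1$ on compact subsets of $\mathbb R$, with $h_0'>0$.*

(b) *$h_1\to0$ in $C^1$ on compact subsets of $\mathbb R\setminus\{0\}$, with $h_1'<0$.*

(c) *If $u$ is outer and $u\to0$, then $|\psi(u)|/\lambda\to\infty$.*

*Proof.* We have $\delta^{\kappa/2}=\lambda/\Lambda$ and $\psi(\sqrt\delta\,w)=\Lambda w(1+w^2)^{-\nu}$. Thus $h_0(p)=\sqrt\delta\,H(p/\Lambda)$ for a fixed function $H$ smooth near zero, which proves (a).

For $u=h_1(p)$, the same identity gives $|u|/\sqrt\delta\to\infty$. Hence $|u|\sim(\lambda/|p|)^{1/\kappa}$ and $h_1'(p)\sim-u/(\kappa p)$, uniformly on the stated sets. This proves (b).

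Finally, $|\psi(u)|\ge\lambda(1+\kappa)^{-\nu}|u|^{-\kappa}$ for outer $u$, which proves (c). □

The *index* of a nondegenerate critical point is the number of negative eigenvalues of its Hessian.

**Theorem 3.** *Let $y$ be regular. There is $\varepsilon>0$, depending on $A,y,\nu$, such that for $\lambda<\varepsilon$ and $\Lambda>1/\varepsilon$ every real critical point of $C$ is nondegenerate and*

$$\sum_{x\text{ real critical}}t^{\operatorname{index}(x)}=\sum_Fb_F\,t^{n(F)}(1+t)^{|E_F|}. \tag{10}$$

*If $y$ is generic, the right side equals $P_A(t)$.*

For the smoothed ℓ₀ penalty, $\lambda=2\lambda_1\delta$ and $\Lambda=2\lambda_1\delta^{-1/2}$. So the theorem applies for each fixed $\lambda_1>0$ and all sufficiently small $\delta$.

*Proof.* It suffices to prove the assertion eventually along an arbitrary sequence with $\lambda\to0$ and $\Lambda\to\infty$. A *type* is a triple $(F,\xi,G)$, where $\xi$ is one of the $b_F$ points of Lemma 7 and $G\subseteq E_F$.

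*Step 1: each type gives a critical point.* Write $r=\lambda\eta+w$ with $\eta\in V_F$ and $w\in V_F^\perp$. For $i\notin F$, let $h^{(i)}=h_1$ if $i\in G$ and $h^{(i)}=h_0$ otherwise. Consider the square system in $(x_F,\eta,w)$

$$a_i^{\mathrm T}\eta=\frac{\psi(x_i)}{\lambda}\quad(i\in F),\qquad r+A_Fx_F+\sum_{i\notin F}a_ih^{(i)}(a_i^{\mathrm T}r)=y. \tag{11}$$

A solution gives a critical point of $C$ on setting $x_i=h^{(i)}(a_i^{\mathrm T}r)$ for $i\notin F$.

Let $\bar\eta\in V_F$ satisfy $a_i^{\mathrm T}\bar\eta=g(\xi_i)$ for $i\in F$. Near $(\xi,\bar\eta,y-\Pi_Fy)$, Lemma 8 shows that (11) converges in $C^1$ to

$$a_i^{\mathrm T}\eta=g(x_i)\quad(i\in F),\qquad w+A_Fx_F=y.$$

The indicated point solves this limiting system, and the Jacobian there is nonsingular. Indeed, a kernel vector satisfies $\dot w=0$, $A_F\dot x=0$ and $a_i^{\mathrm T}\dot\eta=g'(\xi_i)\dot x_i$. Then $\sum_ig'(\xi_i)\dot x_i^2=0$. Since $g'<0$, we get $\dot x=0$ and then $\dot\eta=0$.

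By the inverse function theorem, (11) eventually has exactly one solution in a fixed small neighbourhood, and it converges to the indicated point. The resulting critical point tends to $(\xi,0)$, and its outer coordinates are those in $F\cup G$. Different types therefore give different critical points.

*Step 2: there are no others.* Suppose other critical points occur along a subsequence. By Lemma 2 we may assume that $x\to\bar x$. Let $F=\operatorname{supp}\bar x$. We may also assume that the outer indices outside $F$ form a fixed set $G$.

Put $\eta=\Pi_Fr/\lambda$ and $w=r-\lambda\eta$. Since $a_i^{\mathrm T}\eta\to g(\bar x_i)$ for $i\in F$, the vector $\eta$ converges. Hence $A_F\bar x_F=\Pi_Fy$, and $\xi=\bar x_F$ is one of the points of Lemma 7.

We claim that $G\subseteq E_F$. By Lemma 8(c),

$$|p_j|/\lambda\to\infty\qquad(j\in G). \tag{12}$$

Thus $a_j\notin V_F$ for $j\in G$. If $y\notin V_F$, regularity proves the claim.

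If $y\in V_F$, then $w=-(I-\Pi_F)\sum_{i\notin F}a_ix_i$, so

$$0\le\|w\|^2=-\sum_{i\notin F}x_i\,(p_i-\lambda a_i^{\mathrm T}\eta).$$

Every $x_ip_i$ is nonnegative. An index $j\notin F$ maximizing $|x_j|$ therefore satisfies $x_jp_j\le O(\lambda)|x_j|$. If $G$ were nonempty, this index would lie in $G$, contradicting (12). So $G=\emptyset$, and the claim holds.

Consequently $(F,\xi,G)$ is a type, and $(x_F,\eta,w)$ is eventually the solution found in Step 1. This is a contradiction.

*Step 3: the index.* The Hessian is $A^{\mathrm T}A+W$, where $W=\operatorname{diag}(\psi'(x_i))$ is nonsingular with $|F|+|G|$ negative entries. For $i\notin F$ we have $W_{ii}^{-1}\to0$, by Lemma 8. For $i\in F$ we have $W_{ii}^{-1}\to-\infty$.

Hence $B=I+AW^{-1}A^{\mathrm T}$ is eventually negative definite on $V_F$ and positive definite on $V_F^\perp$. So $B$ is nonsingular with $m-\operatorname{rk}F$ positive eigenvalues. Compute the inertia of

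$$\begin{pmatrix}W&A^{\mathrm T}\\A&-I\end{pmatrix}$$

from each of its two Schur complements. This shows that the Hessian is nonsingular and

$$m+\operatorname{index}(x)=|F|+|G|+m-\operatorname{rk}F.$$

The index is therefore $n(F)+|G|$. Summing over the types gives (10).

*Step 4: generic data.* Let $\bar F=\{i:a_i\in V_F\}$. By (8), $|E_F|=N-|\bar F|$. Also, for $S\subseteq F$, we have $\Pi_Fy\in V_S$ only if $V_S=V_F$. Otherwise $\Pi_Sy=\Pi_Fy$ would violate (8) for some $i\in F$.

Insert (9) into (10) and exchange the sums. The result is

$$\sum_S(-1)^{n(S)}(1+t)^{N-|\bar S|}\sum_{S\subseteq F\subseteq\bar S}t^{n(S)+|F\setminus S|}=\sum_S(-t)^{n(S)}(1+t)^{N-|S|}=P_A(t).\qquad\square$$

For generic $y$ in this regime, there are thus $P_A(1)$ real critical points. Of these, $P_A(0)$ are local minimizers, one for each independent set of columns.

**Corollary 1.** *Let $\nu=1$, so that the penalty is $\frac\lambda2\sum_i\log(x_i^2+\delta)$ up to a constant. For every $A$, the maximum number of real critical points over all $y,\lambda,\delta$ is exactly $P_A(1)$.*

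*Proof.* Theorem 1 gives the upper bound, and Theorem 3 attains it. □

## 5. Examples

### 5.1. Matrices in General Position

Suppose that $1\le m\le N$ and any $m$ columns are independent. For generic $y$, formula (9) gives $b_F=1$ if $|F|<m$, and $b_F=\binom{|F|-1}{m-1}$ otherwise. Hence $P_A$ equals

$$P_{m,N}(t)=\sum_{j<m}\binom Nj(1+t)^{N-j}+\sum_{j\ge m}\binom Nj\binom{j-1}{m-1}t^{j-m}. \tag{13}$$

Table 1 lists some values.

**Table 1.** Counts for the smoothed ℓ₀ penalty. The real counts are those of Theorem 3 for generic $y$. The complex count is for non-resonant $A$.

| $m\times N$ | $P_{m,N}(t)$ | Minimizers | Real | Complex | $5^N$ |
|---|---|---|---|---|---|
| $1\times2$ | $3+3t+t^2$ | 3 | 7 | 21 | 25 |
| $1\times3$ | $4+6t+4t^2+t^3$ | 4 | 15 | 85 | 125 |
| $2\times3$ | $7+11t+6t^2+t^3$ | 7 | 25 | 121 | 125 |
| $2\times4$ | $11+24t+21t^2+8t^3+t^4$ | 11 | 65 | 569 | 625 |

For $t\ge0$, the second sum in (13) lies between $0$ and $\binom Nm(1+t)^{N-m}$, because $\binom{j-1}{m-1}\le\binom jm$. If $Y$ is binomial with $N$ trials and success probability $1/(2+t)$, it follows that

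$$\Pr(Y<m)\le\frac{P_{m,N}(t)}{(2+t)^N}\le\Pr(Y\le m). \tag{14}$$

Taking $t=3$ reveals a threshold at $m/N=1/5$ for non-resonant matrices in general position. If $m/N$ tends to a larger limit, the fraction of the $5^N$ complex critical points that survive tends to one. If it tends to a smaller limit, the fraction is exponentially small. The corresponding thresholds for $P_{m,N}(1)/3^N$ and $P_{m,N}(0)/2^N$ are $1/3$ and $1/2$.

### 5.2. Noiseless Sparse Data

The experiments in [2] use Gaussian matrices and sparse signals. Theorem 3 also gives a closed formula for such data without noise.

**Corollary 2.** *Let $A$ have independent standard Gaussian entries, with $m\le N$. Let $y=Ax^0$, where $x^0$ is fixed and has $s$ nonzero entries, $1\le s<m$. Almost surely $y$ is regular, and the polynomial in (10) is*

$$P_{m,N}(t)-P_{m-s,N-s}(t)+1.$$

*Proof.* Let $S_0=\operatorname{supp}x^0$. Almost surely the columns are in general position, and $y\in V_S$ exactly when $|S|\ge m$ or $S\supseteq S_0$. For any other $S$ and any $i\notin S$, the expression in (8) is almost surely a nonzero polynomial in $a_i$. It is quadratic if $i\in S_0$ and linear otherwise. So $y$ is almost surely regular.

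Sets $F\not\supseteq S_0$ contribute to (10) as they do for generic data. Among the sets $F\supseteq S_0$ with $|F|<m$, the set $S_0$ contributes $1$ and the others contribute nothing. For $F\supseteq S_0$ with $|F|=j\ge m$, formula (9) gives

$$b_F=\binom{j-1}{m-1}-\binom{j-s-1}{m-s-1}.$$

Comparison with (13) proves the formula. □

## 6. Conclusion

Without the ridge term, the number $5^N$ in the algebraic method of [2] is replaced by $P_A(3)$, which is attained exactly for non-resonant matrices. For generic observations and small smoothing parameter, the same polynomial gives the number of real critical points of every index.

Three questions remain. We have not computed the exact loss of solutions for resonant matrices, or an explicit value of $\varepsilon$ in Theorem 3. For the smoothed ℓ₀ penalty, our results place the maximum number of real critical points between $P_A(1)$ and $P_A(3)$, but do not determine it.
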